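\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{When can principal component scores be beaten as a picture of high-dimensional data?\\[0.6cm]
\large Running headline: Optimality of PC scores in the spiked model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plots of principal component scores reproduce the population structure when the signal is pervasive and strong. This leaves open whether another method would draw a better plot when the signal is weak enough for the choice to matter. We answer the question in the spiked model with a fixed number of components and white normal noise, as the sample size $n$ grows. The comparison is with all methods that treat the $p$ variables symmetrically. For normal scores, $p/n\to\infty$ and distinct spikes of the critical order $\sqrt{p/n}$, the principal component scores are asymptotically optimal at every noise level if and only if the loadings satisfy an explicit Lindeberg-type condition. For one component with $k$ non-zero loadings of equal size, the condition is $k\gg\sqrt{np}$, and at or below this order we find the limits of recovery with sharp constants. The proofs rest on a variational formula for the accuracy of the best plot, which is exact whenever its maximizer is unique. The formula allows non-normal scores, any growth of $p$, and any distribution of the loadings for which a normalized log-likelihood ratio has a finite deterministic limit.
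\end{abstract}

\section{Introduction}
The first look at a large genomic data set is usually a scatter plot of a few principal component (PC) scores. Principal component analysis (PCA) uses the data only through the inner products between observations. It therefore makes no attempt to distinguish informative variables from uninformative ones.

Two lines of work give different advice about this practice. Johnstone \& Lu (2009) argued from the inconsistency of the sample eigenvectors that variables should be selected first. Hellton \& Thoresen (2017) argued that many signals are pervasive, meaning that they affect a positive proportion of the variables. The leading eigenvalues then grow linearly with $p$, and the sample scores converge to a scaled and rotated copy of the population scores.

With such strong signals the plot is asymptotically perfect, and there is nothing to improve. The choice of method matters for finer structure, where the plot is blurred. One then wants to know how good the best plot is, and how widely the signal must be spread for PCA to produce it.

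We study both questions in the spiked model with white normal noise and $n\to\infty$. After fixing notation and reviewing earlier results, we introduce a weak form of pervasiveness. For normal scores, $p/n\to\infty$ and distinct spikes of order $\sqrt{p/n}$, it is necessary and sufficient for PCA to be optimal at every noise level (Theorem~\ref{main}). We then give the variational formula behind this result, which requires neither a relation between $n$ and $p$ nor independent loadings (Theorem~\ref{formula}). Finally, we work out the case of one normal component with $k$ loadings of equal size (Theorem~\ref{sparse}). When $k\ll\sqrt{np}$, a suitable method can give a perfect plot while the PC scores are asymptotically uncorrelated with the truth.

\section{Principal component analysis}
\subsection{Methods and notation}
The data form the $p\times n$ matrix
\begin{equation}\label{model}
X=BZ^T+U .
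\end{equation}
The $p\times m$ matrix $B$ contains the loadings and has rows $b_j$. The $n\times m$ matrix $Z$ contains the latent scores and has independent, identically distributed rows $z_i$ with mean zero and identity covariance. The noise $U$ has independent standard normal entries and is independent of $(B,Z)$. The eigenvalues of $B^TB$ are called the spikes. When they diverge, $z_i$ agrees asymptotically with the standardized population PC scores, up to a rotation.

Throughout, $m$ is fixed, $n\to\infty$, and $p$ and $B$ depend on $n$. We write $\eta=\sqrt{n/p}$. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Frobenius norm and inner product, and $\preceq$ is the positive semidefinite order. The Kullback--Leibler divergence is $\KL$, and $G$ always denotes an independent standard normal array.

A \emph{plot} is an $n\times m$ matrix $T$ computed from $X$, possibly with randomization. As in Hellton \& Thoresen (2017), a linear transformation of the picture is not counted as an error. If $\Pi_T$ is the projection onto the column space of $T$, the \emph{accuracy} of the plot is
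\[
\frac1n\E\|\Pi_TZ\|^2=m-\frac1n\E\min_{H\in\mathbb R^{m\times m}}\|Z-TH\|^2 .
\]
It lies between $0$ and $m$.

A plot is \emph{symmetric} if its distribution given $X$ does not change when the variables are permuted or change sign. This covers PCA, PCA after variance screening, the usual forms of sparse PCA, and all methods based on Euclidean distances between observations. For deterministic $B$, let $A_n^{PC}(B)$ be the accuracy of the first $m$ sample PC scores. Let $A_n(B)$ be the supremum of the accuracy over all symmetric plots. As in compound decision theory (Robbins, 1951), the competing plot may be tuned to the list of loadings, but it is not told which variable has which loading.

For random $B$, let $A_n$ be the supremum of the accuracy over \emph{all} plots. Any plot becomes symmetric if it is applied after a uniformly random signed permutation of the variables. Hence $A_n(B)$ equals $A_n$ for a random signed permutation of the rows of $B$. We use this identification when applying results on random loadings to a deterministic matrix.

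\subsection{Summary of earlier results}
The behaviour of PCA itself is well understood. Jung, Sen \& Marron (2012) and Hellton \& Thoresen (2017) treated fixed $n$ and spikes of order $p$. For $n\to\infty$ and $p/n\to\infty$, Feldman (2023, Theorem 1.2) proved the following. Suppose a signal of fixed rank has squared singular values $(\theta_l+o(1))\sqrt{np}$, with distinct $\theta_l$, and is observed in standard normal noise. Then its $n$-dimensional singular vectors $u_l$ and those of the data, $\hat u_l$, satisfy
\begin{equation}\label{feldman}
\ip{\hat u_l}{u_{l'}}^2\to(1-\theta_l^{-2})1_{\{l=l'\}}\quad\text{almost surely, if }\theta_l,\theta_{l'}>1 .
\end{equation}

The best possible performance has mainly been studied for $p$ proportional to $n$. A variational formula predicted by Lesieur, Krzakala \& Zdeborov\'a (2015) was proved by Miolane (2017) for independent loadings with a fixed distribution. It was extended by Aubin et al.\ (2019), Reeves (2020) and Chen, Mourrat \& Xia (2022). The last paper allows dependent entries. It assumes a signal of bounded normalized size, concentration of the log-likelihood of the full model, and a continuously differentiable limit for the linear model. These assumptions exclude the diverging spikes and the non-differentiable limits that occur below. Perry et al.\ (2018) studied the optimality of PCA for detection in the proportional regime.

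The closest result for $p/n\to\infty$ is due to Montanari \& Wu (2024). They take independent loadings from a fixed sub-Gaussian distribution with vanishing first and third moments. They show that the information about the scores depends on this distribution only through its covariance, and they note that sublinear sparsity is outside their setting.

For sparse loadings, Jin, Ke \& Wang (2017) found the limits of two-class clustering up to factors $p^{o(1)}$, when $n$ and $k$ are powers of $p$. The order $\sqrt{np}$ appears there as a change of exponent. Banks et al.\ (2018) bounded the thresholds under linear sparsity. All-or-nothing transitions for sparse spikes were established by Barbier \& Macris (2019) and Barbier, Macris \& Rush (2020) in restricted ranges of sparsity, and by Niles-Weed \& Zadik (2020) for symmetric tensors.

\section{Pervasiveness and optimality}
The proportion of non-zero loadings does not decide whether PCA is optimal. The deciding quantity is the amount of signal carried by variables that can be distinguished from the rest.

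\begin{definition}[Weak pervasiveness]
A sequence of loading matrices is weakly pervasive if, for every $K>0$,
\[
L_n(K)=\sum_{j=1}^p\|b_j\|^2\min\left\{1,\ \sqrt{\frac np}\left(e^{Kn\|b_j\|^2}-1\right)\right\}\to0 .
\]
\end{definition}

The number $n\|b_j\|^2$ is the expected non-centrality parameter for testing variable $j$ when the scores are known. As in Lindeberg's condition, the sum discounts small terms and requires the large ones to be negligible.

\subsection{Pervasiveness and PCA}
Replacing $B$ by $\sqrt t\,B$ is equivalent to dividing the noise variance by $t$.

\begin{theorem}\label{main}
In model \eqref{model}, let $z_i\sim N(0,I_m)$ and $p/n\to\infty$. Let $B$ be deterministic with $\sqrt{n/p}\,B^TB\to\Theta$, where $\Theta$ has eigenvalues $\theta_1>\dots>\theta_m>0$. Then
\begin{equation}\label{pcacc}
A_n^{PC}(\sqrt t\,B)\to\sum_{l=1}^m\left(1-\frac1{t^2\theta_l^2}\right)_+,\qquad t>0,
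\end{equation}
and the following statements are equivalent:
\begin{itemize}
\item[(i)] $A_n(\sqrt t\,B)-A_n^{PC}(\sqrt t\,B)\to0$ for every $t>0$;
\item[(ii)] the loadings are weakly pervasive.
\end{itemize}
\end{theorem}

All proofs are in the Appendix. There is no upper restriction on $p$, so $n$ may grow arbitrarily slowly in comparison.

\subsection{Examples}
\subsubsection{Example 1: Many small effects}
In the setting of Theorem~\ref{main}, the sum $\eta\sum_j\|b_j\|^2$ is bounded. Weak pervasiveness therefore holds if $n\max_j\|b_j\|^2\to0$.

Suppose that $m=1$ and that there are $k$ non-zero loadings of common absolute value $a$. Then $na^2\sim\theta_1\sqrt{np}/k$, and weak pervasiveness holds exactly when $k/\sqrt{np}\to\infty$. The proportion of affected variables may thus tend to zero. With a hundred observations and a million variables, $\sqrt{np}$ is one per cent of the variables.

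\subsubsection{Example 2: One large effect among many small ones}
Let $m=1$ and $\log p=o(n)$. Take $b_1=1$, and let the other loadings be equal, with $\eta\|B\|^2\to\theta_1$. One may think of a strongly selected locus on a background of genetic drift. Every loading is non-zero, and the first carries a vanishing share of the spike. Nevertheless $L_n(K)\ge1$ for large $n$. By Theorem~\ref{main}, PCA can be beaten at some noise level.

\section{Asymptotic results for optimal scores}
Theorem~\ref{main} comes from a formula that reduces model \eqref{model} to two linear problems. For an $m\times m$ matrix $S\succeq0$, consider a direct observation of the loadings,
\[
Y(S)=\sqrt n\,BS^{1/2}+G .
\]
Let $\ell_n(S)$ be the logarithm of its marginal density relative to the standard normal distribution, evaluated at $Y(S)$. Put
\[
\Psi_n(S)=\frac2n\E\ell_n(S)=\frac2n\KL(Y(S)\,\|\,G).
\]
For the scores, put
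\[
\psi(R)=2\KL(R^{1/2}z_1+G\,\|\,G),\qquad \psi^*(Q)=\sup_{R\succeq0}\{\ip QR-\psi(R)\}.
\]
For normal scores, $\psi^*(Q)=-\tr Q-\log\det(I-Q)$ on $0\preceq Q\preceq I$. We use two conditions.
\begin{itemize}
\item[(C1)] The distribution of $z_1$ does not depend on $n$. It has mean zero, identity covariance and finite fourth moments.
\item[(C2)] The matrix $B$ is independent of $Z$ and has finite fourth moments for each $n$. For some $c>1$ and every $0\preceq S\prec cI$, the variable $2\ell_n(S)/n$ converges in $L^1$ to a finite constant $\Psi(S)$.
\end{itemize}

\begin{theorem}\label{formula}
Assume (C1) and (C2), and let $p$ depend on $n$ in any way. Let $\mathcal Q$ be the set of maximizers in
\begin{equation}\label{var}
\max_{0\preceq Q\preceq I}\{\Psi(Q)-\psi^*(Q)\}.
\end{equation}
Then
\begin{equation}\label{sandwich}
\min_{Q\in\mathcal Q}\tr Q\le\liminf A_n\le\limsup A_n\le\max_{Q\in\mathcal Q}\tr Q .
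\end{equation}
In particular, $A_n\to\tr Q$ if the maximizer $Q$ is unique. Moreover, $2/n$ times the log-likelihood ratio of $X$ against pure noise converges in probability to \eqref{var}.
\end{theorem}

The loadings may be dependent, and $\Psi$ need not be differentiable. For deterministic loadings, the concentration required in (C2) is automatic.

\begin{lemma}\label{orbit}
Let $B$ be a uniformly random signed permutation of the rows of a deterministic matrix, and let $c>1$. If $\Psi_n(S)$ has a finite limit for all $0\preceq S\prec cI$, then (C2) holds. If $\Psi_n(cI)$ is bounded, every subsequence has a further subsequence along which (C2) holds.
\end{lemma}

If $\Psi_n$ diverges instead, at least one direction of the scores can be recovered without error.

\begin{theorem}\label{strong}
Assume (C1), and let $B$ be deterministic. Suppose that $\Psi_n(svv^T)\to\infty$ for some $0<s<1$ and some unit vector $v\in\mathbb R^m$. Then there is a symmetric rule giving a unit vector $\hat u(X)\in\mathbb R^n$ with $\E\|Z^T\hat u\|^2/n\to1$. For $m=1$, this gives $A_n(B)\to1$.
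\end{theorem}

The link to pervasiveness is the next result. It says that weakly pervasive loadings are exactly those that carry the same information as independent normal rows with the same covariance.

\begin{proposition}\label{lindeberg}
Let $p/n\to\infty$, and let $B$ be deterministic with $\eta B^TB\to\Theta\succeq0$. The loadings are weakly pervasive if and only if
\[
\Psi_n(S)\to\Psi^0(S)=\tfrac12\tr(\Theta S\Theta S)\quad\text{for every }S\succeq0 .
\]
\end{proposition}

This does not involve the scores. For clustered or other non-normal scores satisfying (C1), weakly pervasive loadings therefore enter \eqref{var} only through $\Theta$.

\section{Implications for visualization}
Let $m=1$, and suppose that exactly $k$ loadings are non-zero, each of absolute value $a$. Write
\[
\lambda=ka^2,\qquad \nu=na^2,\qquad \kappa=\log(p/k),\qquad \omega=\max\{\log(k/n),0\},
\]
and define
\[
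\nu_c=\begin{cases}\kappa-\omega,&\omega\ge\kappa/3,\\[2pt]
2\left(\sqrt{\kappa+\omega}-\sqrt\omega\right)^2,&\omega<\kappa/3 .\end{cases}
\]

\begin{theorem}\label{sparse}
For these loadings and normal scores, the following hold.
\begin{itemize}
\item[(I)] If $p/n\to\infty$, $\eta\lambda\to\theta\in(0,\infty)$ and $k/\sqrt{np}\to\infty$, then $A_n(B)\to(1-\theta^{-2})_+$.
\item[(II)] If $p/n\to\infty$, $\eta\lambda\to\theta\in(0,\infty)$ and $k/\sqrt{np}\to r\in(0,\infty)$, then all limit points of $A_n(B)$ lie between the smallest and the largest maximizer of
\begin{equation}\label{cosh}
r^2\{\cosh(\theta q/r)-1\}+q+\log(1-q),\qquad 0\le q<1 .
\end{equation}
\item[(III)] Suppose that $k/\sqrt{np}\to0$ and $k\kappa/n\to\infty$. Then $A_n(B)\to0$ if $\limsup\nu/\nu_c<1$, and $A_n(B)\to1$ if $\liminf\nu/\nu_c>1$.
\item[(IV)] Suppose that $k/p\to0$, $2k\kappa/n\to w\in[0,\infty)$ and $\lambda\to\lambda_0\in(0,\infty)$. Then $A_n(B)\to0$ if $\lambda_0-\log(1+\lambda_0)<w$, and $A_n(B)\to\lambda_0/(1+\lambda_0)$ if $\lambda_0-\log(1+\lambda_0)>w$.
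\end{itemize}
\end{theorem}

When $p/n\to\infty$, every sequence $k$ falls into one of these four ranges along a subsequence.

\subsection{Case I: PCA is optimal}
No symmetric method improves asymptotically on the PC scores. This includes variable selection, even when almost all variables are pure noise.

\subsection{Case II: A better plot exists}
The quadratic term of the hyperbolic cosine in \eqref{cosh} reproduces PCA, and the higher terms measure information that PCA discards. If $\theta>1$, the derivative of \eqref{cosh} is positive on $(0,1-\theta^{-2}]$. PCA is then strictly suboptimal for every finite $r$. The gap can also be large at its threshold. For $\theta=1$ and $r=0.2$, numerical maximization gives an accuracy of about $0.90$, while the limit for PCA is $0$.

\subsection{Case III: All or nothing}
The best plot changes from useless to perfect at $\nu_c$. The PC scores are still useless there. Indeed, $\nu_c\le3(\kappa-\omega)$ and $\kappa-\omega\to\infty$, so $\eta\lambda\le\nu e^{-(\kappa-\omega)/2}\to0$ whenever $\nu=O(\nu_c)$. Appendix~\ref{pfmain} shows that $A_n^{PC}(B)\to0$ in this situation.

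For $k\ge n$, the curve $\nu_c$ is the detection boundary of Ingster (1997) and Donoho \& Jin (2004) for $k/n$ non-zero means among $p/n$. Not knowing the scores thus has the same effect on the threshold as dividing both counts by $n$. Jin, Ke \& Wang (2017) obtained a related curve, at a larger signal strength, for one screening method.

\subsection{Case IV: Very few variables}
Above the threshold, the limiting accuracy $\lambda_0/(1+\lambda_0)$ is that of a statistician who knows $B$. Below it, no symmetric plot is correlated with the scores.

\section{Discussion}
Hellton \& Thoresen (2017) proposed pervasiveness as the reason why classical score plots work. Theorem~\ref{main} shows that, in its setting, a weaker and quantitative form of this idea is exactly what makes them optimal. The relevant comparison for the number of affected variables is with $\sqrt{np}$, which can be far smaller than $p$.

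The benchmark $A_n(B)$ is generous. It allows unlimited computation and knowledge of the noise level, the score distribution and the unordered loadings. This strengthens the statements that PCA cannot be beaten. Where PCA can be beaten, we do not claim that the improvement is attained by an adaptive or computationally feasible method.

The results also require white normal noise and growing $n$. Condition (C2) excludes models in which some components are so strong that $\Psi_n$ diverges, and for $m\ge2$ Theorem~\ref{strong} then describes only one direction. Correlated noise, as produced by linkage disequilibrium, and mixtures of strong and weak components are natural next steps.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Aubin, B., Loureiro, B., Maillard, A., Krzakala, F. \& Zdeborov\'a, L. (2019). The spiked matrix model with generative priors. \emph{Adv. Neural Inf. Process. Syst.} \textbf{32}.

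Banks, J., Moore, C., Vershynin, R., Verzelen, N. \& Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} \textbf{64}. arXiv:1607.05222.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} \textbf{10}.

Barbier, J. \& Macris, N. (2019). 0-1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

Barbier, J., Macris, N. \& Rush, C. (2020). All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. arXiv:2006.07971.

Chen, H.-B., Mourrat, J.-C. \& Xia, J. (2022). Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} \textbf{5}. arXiv:2104.05360.

Donoho, D. \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32}, 962--994.

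Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} \textbf{53}, 281--301.

Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. \emph{J. Multivariate Anal.} \textbf{196}. arXiv:2104.15127.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} \textbf{97}, 1061--1083.

Guo, D., Shamai, S. \& Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} \textbf{51}, 1261--1282.

Han, Y. \& Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Hellton, K. H. \& Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? \emph{Scand. J. Stat.} \textbf{44}. arXiv:1401.2781.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} \textbf{6}, 47--69.

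Jin, J., Ke, Z. T. \& Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.} \textbf{45}. arXiv:1502.06952.

Johnstone, I. M. \& Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} \textbf{104}, 682--693.

Jung, S., Sen, A. \& Marron, J. S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. \emph{J. Multivariate Anal.} \textbf{109}, 190--203.

Lesieur, T., Krzakala, F. \& Zdeborov\'a, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Proc. 53rd Allerton Conference}.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Montanari, A. \& Wu, Y. (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. \emph{Ann. Statist.} \textbf{52}. arXiv:2211.00488.

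Mourrat, J.-C. (2020). Hamilton--Jacobi equations for finite-rank matrix inference. \emph{Ann. Appl. Probab.} \textbf{30}.

Niles-Weed, J. \& Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

Perry, A., Wein, A. S., Bandeira, A. S. \& Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} \textbf{46}. arXiv:1807.00891.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory} \textbf{1}.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}

Rockafellar, R. T. (1970). \emph{Convex analysis}. Princeton University Press.
\par\endgroup

\appendix
\section*{Appendix}

\section{Normal observations and proof of Lemma \ref{orbit}}
Let $V$ be a random vector with finite fourth moments, and let $Y=\Gamma^{1/2}V+G$ with $\Gamma\succeq0$. Let $\ell$ be the log-likelihood ratio of $Y$ against $G$, and put $D(\Gamma)=\E\ell$. Write $\hat V$ and $C_V$ for the conditional mean and covariance of $V$ given $Y$. We use four facts.

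\begin{itemize}
\item[(G1)] The function $D$ is non-negative, non-decreasing, convex and continuously differentiable, with $\nabla D=\frac12\E\hat V\hat V^T$. Its second derivative in the direction $\Delta$ is $\frac12\E\tr(\Delta C_V\Delta C_V)$. See Guo, Shamai \& Verd\'u (2005), Reeves (2020) and Chen, Mourrat \& Xia (2022, Section 2).

\item[(G2)] As a function of $Y$, $\ell$ is convex with gradient $\Gamma^{1/2}\hat V$. The Gaussian Poincar\'e inequality therefore gives $\E\var(\ell\mid V)\le2\ip\Gamma{\nabla D(\Gamma)}$.

\item[(G3)] If $\Gamma'\succeq\Gamma$, the observation at $\Gamma'$ is equivalent, by sufficiency, to $Y$ together with $Y'=(\Gamma'-\Gamma)^{1/2}V+G'$. In this coupling, $\ell'-\ell$ is the conditional log-likelihood ratio of $Y'$ given $Y$. The negative part of a log-likelihood ratio has mean at most $1$, and $\KL(\xi\,\|\,G)\ge\|\E\xi\|^2/2$ for any $\xi$. Hence
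\[
\E|\ell'-\ell|\le D(\Gamma')-D(\Gamma)+2,\qquad \E(\ell'-\ell\mid Y)\ge\tfrac12\hat V^T(\Gamma'-\Gamma)\hat V .
\]

\item[(G4)] If $V$ is conditioned on an event $\Omega$, the log-likelihood ratio becomes $\ell^\Omega=\ell+\log\{P(\Omega\mid Y)/P(\Omega)\}$. The added term is itself a log-likelihood ratio, so $\E(|\ell^\Omega-\ell|\mid\Omega)\le1-\log P(\Omega)$.
\end{itemize}

By (G1), $\nabla\Psi_n(S)\succeq0$ and $h\tr\nabla\Psi_n(S)\le\Psi_n(S+hI)$. Thus a bound on the functions gives a bound on their gradients at smaller arguments. The same holds for the functions $f_n$ below.

\begin{proof}[Proof of Lemma \ref{orbit}]
The log-likelihood ratio is invariant under signed permutations of the rows. Its conditional distribution given the signed permutation is therefore always the same. By (G2),
\begin{equation}\label{orbitvar}
\var\ell_n(S)\le n\ip S{\nabla\Psi_n(S)} .
\end{equation}
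Under either hypothesis the gradients are locally bounded, so the variance is $O(n)$. This proves the first claim. The second follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\section{Proof of Theorem \ref{formula}}
We use the Hamilton--Jacobi approach of Mourrat (2020) and the convexity argument of Chen, Mourrat \& Xia (2022). Adding a little side information to remove posterior correlations is also standard; see Barbier (2021). Three further steps are needed here. We avoid any bound on $\|B\|$ and any smoothness of $\Psi$, we construct a plot that uses no side information, and we obtain concentration by conditioning.

Let $\mathcal D=\{(t,R,S):t\ge0,\ R\succeq0,\ S\succeq0,\ S+tI\prec cI\}$. For $x=(t,R,S)\in\mathcal D$, consider the observations
\[
\sqrt t\,BZ^T+G_1,\qquad ZR^{1/2}+G_2,\qquad \sqrt n\,BS^{1/2}+G_3 .
\]
They form a normal observation of $V=(BZ^T,Z,\sqrt nB)$ with $\Gamma$ linear in $x$. The data $X$ correspond to $x=(1,0,0)$. Let $\Lambda_n(x)$ be $2/n$ times the log-likelihood ratio, and put $f_n=\E\Lambda_n$. Write $\hat N$, $\hat Z$ and $\hat B$ for the conditional means of $BZ^T$, $Z$ and $B$. By (G1),
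\[
\nabla f_n=\left(n^{-1}\E\|\hat N\|^2,\ \E Q_n,\ \E M_n\right),\qquad Q_n=n^{-1}\hat Z^T\hat Z,\quad M_n=\hat B^T\hat B .
\]
The function $\Psi$ is convex, non-decreasing and locally Lipschitz, while $\psi^*$ is non-decreasing and lower semicontinuous. Hence
\[
F(t,R,S)=\max_{0\preceq Q\preceq I}\{\Psi(S+tQ)+\ip QR-\psi^*(Q)\}
\]
is continuous on $\mathcal D$. Limits of maximizers along a convergent sequence of points are maximizers at the limit point.

Call a sequence of joint distributions of $(B,Z)$, with finite fourth moments, \emph{regular} if
\begin{itemize}
\item[(a)] $Z^TZ\preceq(1+\delta_n)nI$ almost surely, for some constants $\delta_n\to0$;
\item[(b)] $\Lambda_n(x)$ converges in $L^1$ to a constant $f(x)$ for every $x\in\mathcal D$;
\item[(c)] $f(0,R,S)=\psi(R)+\Psi(S)$.
\end{itemize}
Independence of $B$ and $Z$ is not required. For a regular sequence, $f$ is convex and locally Lipschitz, and $f_n\to f$ locally uniformly. By the gradient bound and (G3), it suffices to check (b) on a dense subset of $\mathcal D$. For the same reasons, $\Lambda_n(x_n)\to f(x)$ in $L^1$ when $x_n$ tends to $x$ from above.

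We first prove the theorem for regular sequences.

\begin{lemma}\label{factor}
For a regular sequence, let $f$ be differentiable at an interior point $x$, with gradient $(\gamma,Q,M)$. There are points $x_n=x+h_n(0,I,I)$, with $0\le h_n\to0$, at which
\[
\nabla f_n(x_n)\to(\gamma,Q,M),\qquad n^{-1}\E\|\hat N-\hat B\hat Z^T\|^2\to0,\qquad \E\|M_n-M\|\to0 .
\]
Consequently $0\preceq Q\preceq I$ and $\gamma=\ip QM$.
\end{lemma}

\begin{proof}
The first limit holds for any $x_n\to x$ by convexity (Rockafellar, 1970, Theorem 24.5).

The function $h\mapsto f_n(x+h(0,I,I))$ has a bounded derivative near $0$. Its second derivative is $n^{-1}\E\|C\|^2$, where $C$ is the conditional covariance of $(Z,\sqrt nB)$. There is thus an $h_n\le n^{-1/2}$ at which $\E\|C\|^2=O(n^{3/2})$. Each entry of $\hat N-\hat B\hat Z^T$ is a sum of $m$ conditional covariances between entries of $B$ and $Z$. Therefore
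\[
\E\|\hat N-\hat B\hat Z^T\|^2\le mn^{-1}\E\|C\|^2=O(\sqrt n).
\]

Next fix $\Delta\succeq0$ and a small $h>0$, and put $y=(0,0,h\Delta)$. By (G3), with $Y$ the observation at $x_n$,
\[
h\ip\Delta{M_n}\le\E\{\Lambda_n(x_n+y)-\Lambda_n(x_n)\mid Y\}.
\]
The right side converges in $L^1$ to $f(x+y)-f(x)$. Letting $n\to\infty$ and then $h\to0$ gives $\E\ip\Delta{M_n-M}_+\to0$. Since $\E M_n\to M$, the negative part also tends to zero in mean. Positive semidefinite matrices span the symmetric matrices, so $\E\|M_n-M\|\to0$.

Finally, $Q_n\preceq(1+\delta_n)I$ by Jensen's inequality, and $n^{-1}\|\hat B\hat Z^T\|^2=\ip{Q_n}{M_n}$. Taking expectations gives $\gamma=\ip QM$.
\end{proof}

\begin{lemma}\label{hopf}
For a regular sequence, $f=F$. At every point $x=(t,R,S)$ as in Lemma~\ref{factor}, and for all $0\preceq W\preceq Q$,
\begin{equation}\label{tangent}
f(x)\le\Psi(S+t(Q-W))+\ip QR-\psi^*(Q)+t\ip MW .
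\end{equation}
\end{lemma}

\begin{proof}
Evaluating the tangent plane at $x$ at the point $(0,R',S')$ gives
\[
\psi(R')+\Psi(S')\ge f(x)-t\ip QM+\ip Q{R'-R}+\ip M{S'-S}.
\]
Take $S'=S+t(Q-W)$ and optimize over $R'$ to obtain \eqref{tangent}. With $W=0$, this gives $f\le F$ on a dense set, and hence everywhere.

For the reverse inequality, fix $(t,R,S)\in\mathcal D$ and $R_0\succ0$. Put $Q_0=\nabla\psi(R_0)$, so that $0\preceq Q_0\preceq I$, and put $S_0=S+tQ_0$. Approach $(0,R_0,S_0)$ through interior points of differentiability. By Lemma~\ref{factor}, a limit of the gradients has the form $(\ip{Q'}{M'},Q',M')$, and it is a subgradient of $f$ at $(0,R_0,S_0)$. By (c), $Q'$ is a subgradient of $\psi$ at the interior point $R_0$, so $Q'=Q_0$. In the subgradient inequality at $(t,R,S)$, the terms containing $M'$ cancel. This leaves
\begin{equation}\label{lowerf}
f(t,R,S)\ge\Psi(S+tQ_0)+\ip{Q_0}R-\{\ip{Q_0}{R_0}-\psi(R_0)\}.
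\end{equation}
By continuity, \eqref{lowerf} holds for all $R_0\succeq0$.

Now take $0\preceq Q\preceq I$ with $\psi^*(Q)<\infty$, and let $\epsilon>0$. The function $\ip{Q-\epsilon I}{R'}-\psi(R')$ is at most $\psi^*(Q)-\epsilon\tr R'$, so it has a maximizer $R_0\succeq0$. The first-order conditions are
\[
Q_0\succeq Q-\epsilon I,\qquad \ip{Q_0}{R_0}=\ip{Q-\epsilon I}{R_0}.
\]
The term in braces in \eqref{lowerf} is therefore at most $\psi^*(Q)$. Since $\Psi$ is non-decreasing and locally Lipschitz, the first two terms are at least $\Psi(S+tQ)+\ip QR-O(\epsilon)$. Letting $\epsilon\to0$ gives $f\ge F$.
\end{proof}

\begin{lemma}\label{accuracy}
The inequalities \eqref{sandwich} hold for every regular sequence.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Put $\phi_n(h)=f_n(1,hI,0)$. As in Lemma~\ref{factor}, there is an $h_n\le n^{-1/2}$ at which the conditional covariance $C_Z$ of $Z$ satisfies $\E\|C_Z\|^2=O(n^{3/2})$. The map $Z\mapsto\Pi_TZ$ is a projection of rank at most $m^2$. For any plot, therefore,
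\[
n^{-1}\E\|\Pi_TZ\|^2\le n^{-1}\E\|\hat Z\|^2+mn^{-1}\E\|C_Z\|=\phi_n'(h_n)+o(1).
\]
Fix $h>0$, and let $Q_h$ be a maximizer for $F(1,hI,0)$. By convexity,
\[
\limsup\phi_n'(h_n)\le\{F(1,hI,0)-F(1,0,0)\}/h\le\tr Q_h .
\]
Letting $h\to0$ proves the upper bound.

\emph{Lower bound.} Pass to a subsequence along which $A_n$ tends to its lower limit. Choose $t\in(0,1)$ at which the convex function $F(\cdot,0,0)$ has a derivative, say $\gamma_0$. We can simulate $X_t=\sqrt tX+\sqrt{1-t}\,G$ from the data. Put $N_0=\E(BZ^T\mid X_t)$, so that $n^{-1}\E\|N_0\|^2\to\gamma_0$. Our plot consists of $m$ leading right singular vectors of $N_0$. Let $\Pi$ be its projection.

Take an interior point of differentiability $x=(t',R,S)$ with $t'\ge t$ and gradient $(\gamma,Q,M)$. Use the points $x_n$ of Lemma~\ref{factor}, coupled with $X_t$ as in (G3). Then $N_0=\E(\hat N\mid X_t)$, so $n^{-1}\E\|\hat N-N_0\|^2\to\gamma-\gamma_0$. Since $\hat B\hat Z^T$ has rank at most $m$, the Eckart--Young theorem gives
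\[
\|\hat B\hat Z^T(I-\Pi)\|\le\|\hat B\hat Z^T-N_0\|+\|N_0(I-\Pi)\|\le2\|\hat B\hat Z^T-N_0\| .
\]
Put $W_n=n^{-1}\hat Z^T(I-\Pi)\hat Z$. The square of the left side is $n\ip{M_n}{W_n}$, and $0\preceq W_n\preceq Q_n$. Let $W$ be a limit point of $\E W_n$. By Lemma~\ref{factor},
\[
0\preceq W\preceq Q,\qquad \ip MW\le4(\gamma-\gamma_0).
\]
Jensen's inequality gives $\E\|\Pi Z\|^2\ge\E\|\Pi\hat Z\|^2$, so $\lim A_n\ge\tr(Q-W)$. By \eqref{tangent} and the monotonicity of $\psi^*$,
\[
F(x)\le\Psi(S+t'(Q-W))-\psi^*(Q-W)+\tr R+4t'(\gamma-\gamma_0).
\]

Now let $x\to(t,0,0)$. Every limit point of $\gamma$ is a subgradient of $F(\cdot,0,0)$ at $t$, so $\gamma\to\gamma_0$. Every limit point of $Q-W$ is therefore a maximizer for $F(t,0,0)$, and its trace is at most $\lim A_n$. Finally, let $t\uparrow1$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{formula}]
First condition on $Z^TZ\preceq(1+\delta_n)nI$, where $\delta_n\to0$ so slowly that this event has probability tending to one. By the law of large numbers, (C2) and (G4), we have $\Lambda_n(0,R,S)\to\psi(R)+\Psi(S)$ in $L^1$. The matrices $B$ and $Z$ are still independent. Revealing $Z$ can only increase the divergence, so
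\[
f_n(t,R,S)\le(1+\delta_n)\tr R+\Psi_n(S+t(1+\delta_n)I).
\]
Thus $f_n$ and $\nabla f_n$ are locally bounded on $\mathcal D$. With $g_n(x)=\E\{\Lambda_n(x)\mid B,Z\}$, (G2) gives
\begin{equation}\label{poincare}
\E\{\Lambda_n(x)-g_n(x)\}^2=O(1/n).
\end{equation}

Let $x_1,x_2,\dots$ be dense in $\mathcal D$ and include a dense subset of the face $t=0$. Each $g_n(x_j)$ is bounded in $L^1$, so the random sequences $(g_n(x_j))_{j\ge1}$ are tight in $\mathbb R^{\mathbb N}$. Take a subsequence that converges in distribution, and let $(y_j)$ be any point in the support of the limit. If $J_n\to\infty$ slowly enough, the events
\[
\Omega_n=\{|g_n(x_j)-y_j|<1/J_n\text{ for all }j\le J_n\}
\]
have probability at least $n^{-1/2}$ for large $n$ in the subsequence.

Condition $(B,Z)$ on $\Omega_n$. By \eqref{poincare} and (G4), the normalized log-likelihood ratio of the conditioned model converges in $L^1$ to $y_j$ at each $x_j$. On the face $t=0$, the values $y_j$ equal $\psi+\Psi$, because $g_n$ converges in probability there. The conditioned sequence is therefore regular, and Lemma~\ref{hopf} gives $y_j=F(x_j)$ for all $j$.

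The support point was arbitrary, so $g_n(x_j)\to F(x_j)$ in probability along the whole sequence. We can now repeat the construction with $y_j=F(x_j)$ and $P(\Omega_n)\to1$. This shows that the original model becomes regular after conditioning on events of probability tending to one.

Since $\|Z\|^2/n$ is uniformly integrable, such conditioning changes the accuracy by $o(1)$, uniformly over plots. Lemma~\ref{accuracy} now gives \eqref{sandwich}. The statement about the likelihood ratio follows from Lemma~\ref{hopf} and (G4).
\end{proof}

\section{Proof of Theorem \ref{strong}}
Put $D(r)=n\Psi_n(rvv^T)/2$. This is the divergence for the vector $\sqrt{nr}\,Bv+G$ under a random signed permutation. By \eqref{orbitvar}, its log-likelihood ratio has variance at most $2rD'(r)$. Fix $s'\in(s,1)$. Since
\[
\int_s^{s'}\frac{D'(r)}{D(r)^2}\,dr\le\frac1{D(s)}\to0,
\]
there is an $r_n\in[s,s']$ at which the variance is $o(D(r_n)^2)$. Let $g$ be the log-likelihood ratio at $r_n$, viewed as a function on $\mathbb R^p$, and put $d_n=D(r_n)/2$. The function $g$ is convex, non-constant and invariant under signed permutations. Moreover $d_n/n\to\infty$, and
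\[
P\{g(G)>d_n\}\le e^{-d_n},\qquad P\{g(\sqrt{nr_n}Bv+G)\le d_n\}\to0 .
\]

Let $\Phi$ be the standard normal distribution function. For $\tau\ge d_n$ and $\xi\in\mathbb R^m$, put
\[
h_\tau(\xi)=\Phi^{-1}\left(P\{g(\sqrt nB\xi+G)\le\tau\}\right).
\]
Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the standard normal measure is concave under Minkowski combinations of convex sets. Hence $h_\tau$ is concave. It is finite and jointly continuous in $(\tau,\xi)$, since $\tau>\inf g$ and the boundary of a convex set has measure zero. For large $n$ we have $h_\tau(0)\ge\sqrt{d_n}$.

Fix $\delta>0$ so small that $\varrho=1-3\delta\ge\sqrt{s'}$. The minimum of $h_\tau$ over the ball $\|\xi\|\le\varrho$ is negative at $\tau=d_n$ and positive for large $\tau$. Choose $\tau$ so that the minimum is zero, and let it be attained at $\xi_*$. By concavity, $\|\xi_*\|=\varrho$, and $\xi_*$ is a boundary point of the convex set $\{h_\tau\ge0\}$. This set contains the ball, so it lies in the half-space $\ip\xi{\xi_*}\le\varrho^2$. Concavity along rays from the origin now gives
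\[
h_\tau(\xi)\ge\delta\sqrt{d_n}\ \text{ if }\|\xi\|\le(1-\delta)\varrho,\qquad
h_\tau(\xi)\le-\delta\sqrt{d_n}\ \text{ if }\ip\xi{\xi_*}>(1+\delta)\varrho^2 .
\]

Let $\hat u$ maximize $g(Xu)$ over a $\delta$-net of the unit sphere in $\mathbb R^n$ with at most $(3/\delta)^n$ points. This rule is symmetric. Given $Z$, the vector $Xu$ is distributed as $\sqrt nB\xi(u)+G$, where $\xi(u)=Z^Tu/\sqrt n$. Outside an event of probability $(3/\delta)^ne^{-\delta^2d_n/2}\to0$, every net point with $\xi(u)$ in the first region has $g(Xu)\le\tau$, and every net point with $\xi(u)$ in the second has $g(Xu)>\tau$.

Since $Z^TZ/n\to I$, the net point nearest to $Z\xi_*/\|Z\xi_*\|$ is of the second kind with probability tending to one. On these events, $\|\xi(\hat u)\|>(1-\delta)(1-3\delta)$. Also, $\|\xi(\hat u)\|^2$ is at most the largest eigenvalue of $Z^TZ/n$, which tends to $1$ in mean. Letting $\delta\to0$ slowly completes the proof.\qed

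\section{Proof of Proposition \ref{lindeberg}}
Let $\varphi$ be the standard normal density on $\mathbb R^m$, and write $\|f\|_*^2=\int f^2/\varphi$. The following bound controls the dependence created by a random permutation. Han \& Niles-Weed (2024) study such mixtures in depth.

\begin{lemma}\label{perm}
Let $f_1,\dots,f_p$ be densities with average $\bar f$. Let $P$ be the distribution of independent draws from them, listed in uniformly random order. For any density $g\ge\varphi/2$,
\[
p\KL(\bar f\,\|\,g)\le\KL(P\,\|\,g^{\otimes p})\le2p\|\bar f-g\|_*^2+\frac{2(1+\log p)}p\sum_{j=1}^p\|f_j-\varphi\|_*^2 .
\]
\end{lemma}

\begin{proof}
The lower bound is superadditivity of the divergence from a product measure. For the upper bound, use the chain rule. In each term, reveal which densities generated the earlier draws; by convexity this can only increase the divergence. When $r$ densities remain, the next draw has their average $\bar f_r$ as its density. Bounding the divergence by the $\chi^2$ distance, and using the variance of a mean under sampling without replacement, we get
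\[
\E\KL(\bar f_r\,\|\,g)\le2\E\|\bar f_r-g\|_*^2\le2\|\bar f-g\|_*^2+\frac2{rp}\sum_j\|f_j-\varphi\|_*^2 .
\]
Now sum over $r=1,\dots,p$.
\end{proof}

Each row of $Y(S)$ has mean zero and covariance $\Sigma_S=I+\eta^2S^{1/2}B^TBS^{1/2}=I+O(\eta)$. Therefore
\begin{equation}\label{split}
\Psi_n(S)=\eta^{-2}\{\tr(\Sigma_S-I)-\log\det\Sigma_S\}+J_n(S),\qquad J_n(S)=\frac2n\KL\left(Y(S)\,\|\,N(0,\Sigma_S)^{\otimes p}\right).
\end{equation}
The first term tends to $\Psi^0(S)$. We must show that weak pervasiveness is equivalent to $J_n(S)\to0$ for all $S$.

\medskip\noindent\emph{Weak pervasiveness implies $J_n\to0$.}
Fix $S$ and $\delta\in(0,1)$. Put $S'=S/(1-\delta)$, and choose $K>0$ with $S'\preceq KI$. Write $B=B_0+B_1$, where $B_1$ retains the rows with $\eta(e^{Kn\|b_j\|^2}-1)>1$. Then $\|B_1\|^2\le L_n(K)\to0$.

Split the noise into independent parts with variances $1-\delta$ and $\delta$, and observe the two parts of the signal separately. Data processing and the chain rule give
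\[
\Psi_n(S)\le\Psi_n^{B_0}(S')+K\|B_1\|^2/\delta,
\]
where the superscript indicates the loadings used. Since $\eta B_0^TB_0\to\Theta$ and $\delta$ is arbitrary, it suffices to prove $J_n^{B_0}(S')\to0$.

Let $\mu$ be a uniformly chosen row of $\sqrt nB_0S'^{1/2}$, with a random sign. Let $\mu'$ be centred normal with the same covariance, which is $O(\eta)$. Put $H(y)=y(e^y-1)$. Then
\[
\E H(\|\mu\|^2)\le K\eta L_n(K)=o(\eta),\qquad \E H(\|\mu'\|^2)=O(\eta^2).
\]
Let $\bar f$ and $g$ be the densities of $\mu+G$ and $\mu'+G$. For large $n$, $g\ge\varphi/2$. The identity $\int\varphi(\cdot-u)\varphi(\cdot-u')/\varphi=e^{\ip u{u'}}$ gives
\[
\|\bar f-g\|_*^2=\sum_{d\ge4}\frac{\|\E\mu^{\otimes d}-\E\mu'^{\otimes d}\|^2}{d!}\le2\{\E H(\|\mu\|^2)\}^2+2\{\E H(\|\mu'\|^2)\}^2=o(\eta^2).
\]
Here the first three moments agree, and we used $\sum_{d\ge4}(yy')^d/d!\le(yy')^4e^{yy'}\le H(y^2)H(y'^2)$ for $y,y'\ge0$.

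For the symmetrized row densities $f_j$, the average of $\|f_j-\varphi\|_*^2$ is $\E\cosh(\|\mu\|^2)-1\le\E H(\|\mu\|^2)$. Lemma~\ref{perm} thus bounds the divergence by $o(p\eta^2)+o(\eta\log p)=o(n)$, as required.

\medskip\noindent\emph{$J_n\to0$ implies weak pervasiveness.}
Since $\|b_j\|^2\le m\max_lb_{jl}^2$, the quantity $L_n(K)$ is at most $m$ times the sum of the quantities $L_n(mK)$ for the individual columns. It therefore suffices to treat one column, with entries $\beta_j$.

Fix $s>0$, and let $\mu=\pm\sqrt{ns}\,\beta_j$ with a uniformly random sign and index. Let $f$ be the density of $\mu+G$, and let $g$ be that of $N(0,1+\E\mu^2)$. Here $\E\mu^2=O(\eta)$. By Lemma~\ref{perm} and $J_n(sI)\to0$, we have $\KL(f\,\|\,g)=o(\eta^2)$.

We first remove the large loadings. Put $\tau^2=11\log(1/\eta)$ and $\zeta(y)=\frac14y^21_{\{|y|>\tau\}}$. The variational inequality for the divergence gives
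\[
\tfrac18\E\mu^21_{\{|\mu|>\tau\}}\le\int\zeta f\le\KL(f\,\|\,g)+\log\int e^\zeta g=o(\eta^2)+O(e^{-\tau^2/5})=o(\eta^2).
\]
Applying this with $11s$ in place of $s$, we obtain
\begin{equation}\label{large}
\sum_j\beta_j^2\,1_{\{ns\beta_j^2>\log(1/\eta)\}}\to0 .
\end{equation}

Let $\mu_0=\mu1_{\{\mu^2\le\log(1/\eta)\}}$, and let $f_0$ be the density of $\mu_0+G$. By \eqref{large}, $P(\mu\ne\mu_0)=o(\eta^2)$. The triangle inequality for the Hellinger distance then gives $\int(\sqrt{f_0}-\sqrt g)^2=o(\eta^2)$. Consider the test function
\[
\chi(y)=\sqrt{2/3}\,e^{y^2/6}-1-\tfrac14(y^2-1).
\]
Direct integration shows that, for an absolute constant $C$,
\[
\E\chi(u+G)=\rho(u):=e^{u^2/4}-1-u^2/4,\qquad \E\chi(u+G)^2\le Ce^{u^2}.
\]
Hence $\int\chi g=O(\eta^2)$ and $\int\chi^2g=O(1)$. Put $\bar\rho=\E\rho(\mu_0)=\int\chi f_0$. Since $e^{\mu_0^2}\le1/\eta$, and $\rho(u)$ is bounded away from zero for $|u|\ge1$, we have $\int\chi^2f_0=O(1+\bar\rho/\eta)$. By the Cauchy--Schwarz inequality,
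\[
\{\bar\rho-O(\eta^2)\}^2\le2\int(\sqrt{f_0}-\sqrt g)^2\int\chi^2(f_0+g)=o(\eta^2)(1+\bar\rho/\eta).
\]
It follows that $\bar\rho=o(\eta)$.

Finally, $u^2(e^{u^2/8}-1)$ is bounded by a constant multiple of $\rho(u)$. The loadings not counted in \eqref{large} therefore contribute $O(\bar\rho/\eta)=o(1)$ to $L_n(s/8)$. Since $s$ was arbitrary, the column is weakly pervasive.\qed

\section{Proof of Theorem \ref{main}}\label{pfmain}
The loadings $\sqrt t\,B$ have the function $\Psi_n(t\,\cdot)$ in place of $\Psi_n$. For $0\preceq Q\prec I$, put
\[
F_t(Q)=\tfrac12t^2\tr(\Theta Q\Theta Q)+\tr Q+\log\det(I-Q).
\]

\noindent\emph{The limit \eqref{pcacc}, and (ii) implies (i).}
If $Q$ has eigenvalues $q_1\ge\dots\ge q_m$, then
\[
\tr(\Theta Q\Theta Q)\le\tr(\Theta^2Q^2)\le\sum_l\theta_l^2q_l^2,
\]
with equality when the ordered eigenvectors agree. The function $t^2\theta_l^2q^2/2+q+\log(1-q)$ has the unique maximizer $(1-t^{-2}\theta_l^{-2})_+$. Every maximizer of $F_t$ therefore has trace equal to the right side of \eqref{pcacc}. By Proposition~\ref{lindeberg}, Lemma~\ref{orbit} and Theorem~\ref{formula}, this number is the limit of $A_n(\sqrt tB)$ for weakly pervasive loadings.

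The accuracy of PCA depends on $B$ only through $B^TB$. We may thus replace $B$ by $O(B^TB)^{1/2}$, where $O$ consists of $m$ columns of a discrete cosine basis. The entries of $O$ are at most $\sqrt{2/p}$ in absolute value, so the new loadings satisfy $n\max_j\|b_j\|^2\to0$ and are weakly pervasive. This proves the upper bound in \eqref{pcacc} for every $B$. The argument so far is valid for any $\Theta\succeq0$, and it gives $A_n^{PC}(B)\to0$ when $\Theta=0$.

For the lower bound, condition on $Z$. Since $Z^TZ/n\to I$, the squared singular values of $\sqrt tBZ^T$ are $(t\theta_l+o(1))\sqrt{np}$. Its right singular vectors span the columns of $Z$. Now \eqref{feldman} and Fatou's lemma give the lower bound. This proves \eqref{pcacc} and shows that (ii) implies (i).

\medskip\noindent\emph{(i) implies that $\Psi_n(S)$ is bounded for each $S$.}
Suppose not. By monotonicity and convexity, $\Psi_n(svv^T)\to\infty$ along a subsequence, for some $s>0$ and some coordinate vector $v$. Take $t>\max(s,1/\theta_m)$, and apply Theorem~\ref{strong} to $\sqrt tB$ to obtain $\hat u$.

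Within the span of the PC scores, choose a subspace of dimension $m-1$ orthogonal to $\hat u$. Use this subspace together with $\hat u$ as the plot. By \eqref{feldman}, the discarded direction contributes at most $1-(t\theta_1)^{-2}+o(1)$ to the accuracy. The direction $\hat u$ contributes $1+o(1)$. This contradicts (i).

\medskip\noindent\emph{(i) implies (ii).}
Every subsequence now has a further subsequence along which $\Psi_n$ converges everywhere to a finite function $\Psi=\Psi^0+J$. By Proposition~\ref{lindeberg}, it suffices to show that $J=0$.

We need two properties of $J$. First, $J$ is non-negative and non-decreasing. Indeed, if $S\preceq S'$, a linear map of the rows followed by added normal noise takes $Y(S')$ to $Y(S)$. The same operation takes $N(0,\Sigma_{S'})$ to $N(0,\Sigma_S)$, so data processing applies in \eqref{split}. Second,
\begin{equation}\label{growth}
J((1+h)S)\ge(1+h)J(S),\qquad h>0 .
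\end{equation}
To see this, take $S'=(1+h)S$ and standardize $\Sigma_S$ and $\Sigma_{S'}$ in a common eigenbasis. The operation becomes a product of Ornstein--Uhlenbeck kernels with squared correlations $(1+O(\eta))/(1+h)$. By the logarithmic Sobolev inequality (Gross, 1975), such a kernel multiplies the divergence from the standard normal distribution by at most the largest squared correlation. This gives \eqref{growth}.

Fix $t>1/\theta_m$, and put $H=(t\Theta)^{-1}$ and $Q_0=I-H^2$. By (i), \eqref{pcacc} and Theorem~\ref{formula}, some maximizer $Q$ of $F_t(Q)+J(tQ)$ satisfies $\tr Q\le\tr Q_0$. Since $J$ is non-decreasing, $F_t$ cannot increase when $Q$ is increased. Hence $\nabla F_t(Q)\preceq0$, that is,
\begin{equation}\label{super}
t^2\Theta Q\Theta\preceq Q(I-Q)^{-1}.
\end{equation}

By \eqref{super}, the kernel of $Q$ is invariant under $\Theta$. If it were non-trivial, it would contain a unit eigenvector $v$ of $\Theta$, with eigenvalue $\theta_l$. For small $h>0$ we would then have
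\[
F_t(Q+hvv^T)-F_t(Q)=\tfrac12t^2\theta_l^2h^2+h+\log(1-h)>0,
\]
which is impossible. So $Q$ is invertible, and \eqref{super} gives $Q^{-1}\preceq I+HQ^{-1}H$. Iterating yields
\[
Q^{-1}\preceq\sum_{d\ge0}H^{2d}=Q_0^{-1}.
\]
Thus $Q\succeq Q_0$, and the trace inequality forces $Q=Q_0$.

Since $\nabla F_t(Q_0)=0$, comparing $Q_0$ with $(1+h)Q_0$ and using \eqref{growth} gives $hJ(tQ_0)\le O(h^2)$. Therefore $J(tQ_0)=0$. As $t\to\infty$, the matrix $tQ_0$ eventually dominates any given $S$. Hence $J=0$.\qed

\section{Proof of Theorem \ref{sparse}}
Part (I) follows from Theorem~\ref{main} and Example 1. For the remaining parts, put $\epsilon=k/p$ and $\mu^2=\nu s$. Let $\bar f$ be the density of one entry of $Y(s)$, so that
\[
\bar f(y)/\varphi(y)=1+\epsilon\{e^{-\mu^2/2}\cosh(\mu y)-1\}.
\]

\noindent\emph{Part (II).}
Here $\nu\to\theta/r$ and $\epsilon\sim r\eta$. We have
\[
\KL(Y(s)\,\|\,G)=\KL(Y(s)\,\|\,\bar f^{\otimes p})+p\KL(\bar f\,\|\,\varphi).
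\]
By Lemma~\ref{perm} with $g=\bar f$, the first term is $O(\epsilon\log p)=o(n)$. Since $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$ uniformly for $y\ge-1$,
\[
\KL(\bar f\,\|\,\varphi)=\tfrac12\epsilon^2\{\cosh(\mu^2)-1\}+O(\epsilon^3).
\]
Hence $\Psi(s)=r^2\{\cosh(\theta s/r)-1\}$. Lemma~\ref{orbit} and Theorem~\ref{formula} give the result.

\medskip\noindent\emph{Two general bounds.}
For $0<\alpha\le1$,
\begin{equation}\label{bounds}
\frac kn\{\nu s-2\kappa-2\log(2e)\}\le\Psi_n(s)\le\frac4\alpha\exp\left\{\omega-\alpha\kappa+\tfrac12\alpha(1+\alpha)\nu s\right\}.
\end{equation}
For the lower bound, the divergence equals $k\mu^2/2$ minus the mutual information between the loadings and $Y(s)$. That information is at most $\log\{2^k\binom pk\}\le k\log(2ep/k)$.

For the upper bound, generate the support by choosing $k$ disjoint random blocks of size $N=\lfloor p/k\rfloor$ and then one uniform position in each block. Reveal the blocks and the sign used in each, which can only increase the divergence. In one block the likelihood ratio is $N^{-1}\sum_jL_j$, where $L_j=e^{\mu Y_j-\mu^2/2}$. Suppose that the signal is at position $1$. Jensen's inequality over the other positions bounds the divergence of the block by
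\[
\E\log(1+L_1/N)\le\alpha^{-1}N^{-\alpha}\E L_1^\alpha=\alpha^{-1}N^{-\alpha}e^{\alpha(1+\alpha)\mu^2/2}.
\]
Multiplying by $2k/n$ and using $N\ge p/(2k)$ proves \eqref{bounds}.

\medskip\noindent\emph{Part (III).}
The assumptions give $\kappa-\omega\to\infty$ and $\nu_c\to\infty$. Passing to subsequences, we may assume that $\omega/\kappa\to\rho\in[0,1]$ and that the same branch of $\nu_c$ applies for all $n$.

Suppose first that $\limsup\nu/\nu_c<1$. Choose $s>1$ and $\delta>0$ with $\nu s\le(1-\delta)\nu_c$ for large $n$. On the branch $\omega\ge\kappa/3$, take $\alpha=1$. The exponent in \eqref{bounds} is then at most $-\delta\nu_c$. On the other branch, the exponent divided by $\kappa$ has upper limit at most
\[
\rho-\alpha+(1-\delta)\alpha(1+\alpha)(\sqrt{1+\rho}-\sqrt\rho)^2 .
\]
If $\rho>0$, this is negative for $\alpha=\sqrt\rho/(\sqrt{1+\rho}-\sqrt\rho)\le1$. If $\rho=0$, it is negative for small $\alpha$. Thus $\Psi=0$ on $[0,s]$, and Theorem~\ref{formula} gives $A_n(B)\to0$.

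Suppose next that $\liminf\nu/\nu_c>1$. Choose $s<1$ and $\delta>0$ with $\mu\ge(1+\delta)\sqrt{\nu_c}$ for large $n$. By Theorem~\ref{strong}, it suffices to show that $\Psi_n(s)\to\infty$. If $\rho=0$, then $\nu_c\sim2\kappa$, and the lower bound in \eqref{bounds} diverges because $k\kappa/n\to\infty$.

If $\rho>0$, then $p/n=e^{\kappa+\omega}$ for large $n$. Put $\tau=2\sqrt{\nu_c}$ on the first branch and $\tau=\sqrt{2(\kappa+\omega)}$ on the second. The number $d=\tau-\sqrt{\nu_c}$ equals $\sqrt{\nu_c}$ or $\sqrt{2\omega}$, respectively, and is of exact order $\sqrt{\nu_c}$. Let $\pi_0$ and $\pi_0+\Delta$ be the probabilities of $(\tau,\infty)$ under $\varphi$ and $\bar f$. Normal tail bounds give, for some $c_1>0$ and large $n$,
\[
\pi_0\le e^{-\tau^2/2},\qquad \Delta\ge\epsilon\{\tfrac12\Phi(\mu-\tau)-\pi_0\}\ge\exp(-\kappa-d^2/2+c_1\nu_c).
\]
The divergence dominates the squared Hellinger distance, so by Lemma~\ref{perm},
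\[
\Psi_n(s)\ge\frac{2p}n\left(\sqrt{\pi_0+\Delta}-\sqrt{\pi_0}\right)^2\ge\frac p{4n}\min\{\Delta,\Delta^2/\pi_0\}.
\]
On both branches, $\omega-d^2/2\ge0$ and $\omega-\kappa-d^2+\tau^2/2=0$. Hence $\Psi_n(s)\ge e^{c_1\nu_c}/4\to\infty$.

\medskip\noindent\emph{Part (IV).}
Here $\kappa\to\infty$, and $\omega=0$ for large $n$. The lower bound in \eqref{bounds} gives $\liminf\Psi_n(s)\ge(\lambda_0s-w)_+$. If $\lambda_0s<w$, then $\nu s/(2\kappa)\to\lambda_0s/w<1$, and the upper bound with a small $\alpha$ gives $\Psi_n(s)\to0$. Since $\Psi_n(0)=0$ and $\Psi_n'\le\lambda$ by (G1), it follows that $\Psi(s)=(\lambda_0s-w)_+$ for all $s$.

The objective in \eqref{var} is now the larger of $q+\log(1-q)$ and $(1+\lambda_0)q+\log(1-q)-w$. The first has its unique maximum $0$ at $q=0$. The second has its unique maximum $\lambda_0-\log(1+\lambda_0)-w$ at $q=\lambda_0/(1+\lambda_0)$. Theorem~\ref{formula} completes the proof.\qed

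\end{document}
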